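\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\Cs}{\mathcal C}
\newcommand{\G}{\mathcal G}
\newcommand{\LL}{\mathcal L}
\newcommand{\RR}{\mathfrak R}
\newcommand{\tO}{\tilde O}
\newcommand{\one}{\mathbf 1}
\newcommand{\bw}{\mathbf w}
\newcommand{\bv}{\mathbf v}
\newcommand{\reg}{\mathrm{reg}}

\title[The Optimal Power of $\kappa$ for Logistic Bandits]{The Optimal Power of $\kappa$ for Logistic Bandits: General Decision Sets and Corrupted Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For logistic bandits with arbitrary sets of arms and parameters, Faury et al.\ proved a regret bound $\tO(d\sqrt T+\kappa d^2)$, where $\kappa$ is exponential in the range of the log-odds. We replace $\kappa$ by a geometric constant $\chi\le\kappa$, and we let an adversary corrupt $C$ rewards. Our optimistic algorithm has regret $\tO(d\sqrt{V_T}+\chi\,d(d+C))$, where $V_T\le T/4$ is the total variance of the optimal arms. For every decision set, a regret of order $\chi C$ is unavoidable when $C$ and $T$ are large and arms of known value may be offered. For $\ell^p$ arms and $\ell^q$ parameters we find the optimal power of $\kappa$ for all $p,q\in[1,\infty]$. If $1/p+1/q>1$, the dependency on $\kappa$ is sub-polynomial as long as $d=\kappa^{o(1)}$. Otherwise, for $d\gtrsim\log^3\kappa$, the minimax regret is $\min\{T,\,d\sqrt T+\kappa^{\alpha+o(1)}d(d+C)\}$ up to logarithms. The exponent $\alpha\in[1/2,1]$ is the distance from conditional expectation to the multiples of the identity, as operators from $L^p$ to $L^{q'}$.
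\end{abstract}

\maketitle

\section*{Introduction}

In a logistic bandit, an agent repeatedly selects a feature vector and receives a binary reward whose log-odds are linear in an unknown parameter. The sigmoid is nearly flat far from the origin, so some observations carry very little information. The usual measure of this effect is $\kappa$, the largest inverse slope of the sigmoid over all arms and parameters. We ask how much of $\kappa$ the regret has to contain.

\paragraph{\bf Logistic bandits.}
The first guarantee, due to Filippi et al.~\cite{filippi}, was $\tO(\kappa d\sqrt T)$. Faury et al.~\cite[Theorem 3]{faury20} reduced it to $\tO(d\sqrt T+\kappa d^2)$ for any compact parameter set. Abeille et al.~\cite{abeille} showed that the leading term scales with the variance of the optimal arm, and that this scaling is optimal. Efficient algorithms followed~\cite{faury22,zhang25}. Lee et al.~\cite{lee} obtained $\tO(d\sqrt{V_T}+\kappa d^2)$ without polynomial factors in the norm of the parameter. For a corruption budget $C$, Kim et al.~\cite{kim} proved $\tO(d\sqrt{V_T}+\kappa d^2+\kappa dC)$. Their lower bound for the last term is $\Omega(dC)$, which leaves a gap of $\kappa$.

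\paragraph{\bf Limitations.}
In the worst case over arm sets, all these bounds are linear in $\kappa$, so they say nothing before round $\kappa d^2$. Smaller second-order terms are known for favorable arm sets~\cite{abeille,mason}. In the other direction, Dong et al.~\cite{dong} showed that some dependency on the range of the log-odds is necessary, and Bakhtiari et al.~\cite{bakhtiari} gave an exponential lower bound on the eluder dimension. These works do not identify the right power of $\kappa$, or how it depends on the shape of the decision set.

\paragraph{\bf Contributions.}
\textbf{1)} We introduce the \emph{search constant} $\chi\le\kappa$ of a decision set. We bound it for all pairs of $\ell^p$ and $\ell^q$ balls, and for all uniformly convex parameter balls (Theorem~\ref{thm:chi}).
\textbf{2)} Our main result is an algorithm with regret $\tO(d\sqrt{V_T}+\chi d(d+C))$ on every decision set (Theorem~\ref{thm:regret}).
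\textbf{3)} We show that on every decision set, augmented with arms of known value, each corrupted reward can cost $\Omega(\chi)$ (Theorem~\ref{thm:every}).
\textbf{4)} We prove that our power of $\kappa$ is optimal for every $(p,q)$, with or without corruption (Theorem~\ref{thm:lower}). For the logistic link in dimension $d\gtrsim\log^3\kappa$, this closes the gap left in~\cite{kim}.

\section{Preliminaries}

\paragraph{\bf Notations.}
We write $\mathcal B_p$ for the unit ball of $\ell^p$ in $\mathbb R^d$, $q'$ for the exponent conjugate to $q$, $[n]=\{1,\dots,n\}$ and $\|x\|_M=\sqrt{x^\top Mx}$. For a random variable, $\|X\|_p$ is its $L^p$ norm. The sigmoid is $\mu(z)=1/(1+e^{-z})$, and $\dot\mu=\mu(1-\mu)$. Both $\log\mu$ and $\log\dot\mu$ are $1$-Lipschitz. The notation $\tO$ hides powers of the logarithms of $\kappa,d,S,T$ and $1/\delta$.

\subsection{Setting}
A \emph{decision set} is a known pair of compact sets $\X\subseteq\mathcal B_2$ and $\Theta\subseteq S\mathcal B_2$, with $S\ge1$. The parameter $\theta_*\in\Theta$ is unknown. Let
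\[
b=\max_{x\in\X,\,\theta\in\Theta}|x^\top\theta|,\qquad \kappa=1/\dot\mu(b)=2+e^b+e^{-b}.
\]
Thus $\kappa\ge4$, $e^b\le\kappa\le4e^b$, and every mean reward is at least $1/\kappa$.

In round $t\le T$, the environment offers a non-empty compact set $\X_t\subseteq\X$, which may depend on the past. The agent picks $x_t\in\X_t$. Given everything so far, the reward $r_t$ is Bernoulli with mean $\mu(u_t)$, where $u_t=x_t^\top\theta_*$. An adversary then sees $(x_t,r_t)$ and reports $y_t\in[0,1]$ to the agent, subject to
\[
\textstyle\sum_{t\le T}|y_t-r_t|\le C .
\]
The agent knows $T$ and $C$. This is the corruption model of~\cite{he,kim}, and $C=0$ is the setting of~\cite{faury20}. With $u_t^*=\max_{x\in\X_t}x^\top\theta_*$, put
\[
\reg_t=\mu(u_t^*)-\mu(u_t),\qquad R_T=\sum_{t\le T}\reg_t,\qquad V_T=\sum_{t\le T}\dot\mu(u_t^*).
\]
The minimax regret $\RR_T$ is the infimum over policies of the supremum of $\E R_T$ over parameters, environments and adversaries.

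\subsection{The $(p,q)$ decision sets}
For $p,q\in[1,\infty]$ and $b>0$, define
\[
\eta=\tfrac1p+\tfrac1q-1,\qquad \X=\mathcal B_p,\qquad \Theta=b\min(1,d^{\eta})\,\mathcal B_q .
\]
The radius is chosen so that $\max|x^\top\theta|=b$. Dividing $\X$ and multiplying $\Theta$ by the same number changes no reward, and gives the Euclidean normalization above with $S\le\max(1,bd)$. Our bounds involve $S$ only through its logarithm.

\section{Challenges and contributions}

\paragraph{\bf Where $\kappa$ comes from.}
Estimating the log-odds of an arm of mean $1/\kappa$ to constant accuracy takes about $\kappa$ pulls. The standard analysis pays this price in every direction. The agent, however, only needs to rule out the parameters under which such an arm is good. A run of failures rules out every parameter that predicted many successes along that run, whether or not the log-odds have been estimated.

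\paragraph{\bf The search constant.}
We therefore ask how long optimism can keep finding a parameter that promises a high reward on the next arm, yet predicts few successes on the previous ones. For a sequence $(x_t,\theta_t)_{t\le n}$ in $\X\times\Theta$, let
\begin{equation}\label{eq:chi}
A=\sum_{t\le n}\mu(x_t^\top\theta_t),\qquad B=\max_{t\le n}\sum_{s\le t}\mu(x_s^\top\theta_t),\qquad\text{and set}\qquad \chi=\sup\frac AB ,
\end{equation}
the supremum being over all finite sequences. A single pair gives $\chi\ge1$. Since $A\le n$ and $B\ge n/\kappa$, we have $\chi\le\kappa$. Shrinking $\X$ or $\Theta$ cannot increase $\chi$. The definition is a weighted relative of the eluder dimension~\cite{russo,liu} and of the fragility dimension~\cite{dong}.

\paragraph{\bf The order of the rounds.}
In~\eqref{eq:chi}, a parameter is tested only against \emph{earlier} arms. Hard instances with a fixed arm set, in contrast, are symmetric in their indices. To get matching exponents, we must show that the order gives the environment no advantage. We do so with an average over the past that is exactly a conditional expectation.

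\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
\textbf{Reference} & \textbf{Regret beyond the $\sqrt T$ term} & \textbf{Note}\\ \hline
\cite{faury20,abeille,lee} & $\kappa\, d^2$ & $C=0$\\
\cite{kim} & $\kappa\, d(d+C)$ & lower bound $dC$\\ \hline
\textbf{this paper} & $\chi\, d(d+C)$ & any decision set\\
 & $\kappa^{1-\Omega(1)}d(d+C)$ & uniformly convex parameter ball\\
 & $\kappa^{\alpha(p,q)}d(d+C)$ & $1/p+1/q\le1$, optimal power\\
 & $\kappa^{o(1)}d(d+C)$ & $1/p+1/q>1$ and $d=\kappa^{o(1)}$\\ \hline
\end{tabular}
\medskip
\caption{Worst-case guarantees, up to logarithms.}
\end{table}

\paragraph{\bf Outline.}
Section~\ref{sec:chi} bounds $\chi$. Section~\ref{sec:algo} contains the algorithm, its regret and the lower bounds. Section~\ref{sec:disc} draws consequences and lists what is left open.

\section{Bounds on the search constant}\label{sec:chi}

\subsection{A new exponent}
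Suppose $\eta\le0$, that is, $q'\le p$. Define
\[
F(\lambda)=\sup\big\{\|\E[X|\G]-\lambda X\|_{q'}:\ \|X\|_p\le1\big\},\qquad \alpha(p,q)=\min_{0\le\lambda\le1}F(\lambda).
\]
The supremum runs over all probability spaces, real random variables $X$ and sub-$\sigma$-fields $\G$. The function $F$ is $1$-Lipschitz and $F(0)=1$.

\begin{prop}\label{prop:alpha}
For $\eta\le0$ we have $1/2\le\alpha(p,q)\le1$. Moreover:
\begin{enumerate}
\item[(a)] $\alpha(p,q)=1/2$ if $p,q\ge2$;
\item[(b)] $\alpha(p,q)=1$ if and only if $\{p,q\}=\{1,\infty\}$;
\item[(c)] if $1<p<\infty$ and $q=p'$, then $\alpha(p,q)\ge p^{-1/p}q^{-1/q}$, which exceeds $1/2$ unless $p=2$;
\item[(d)] $0.683<\alpha(4,4/3)<0.684$.
\end{enumerate}
\end{prop}

\subsection{Dependency on the geometry}
For $\eta>0$, let
\[
\zeta=b^{1/(1+\eta)}(\log d)^{\eta/(1+\eta)} .
\]
Note that $\zeta=o(\log\kappa)$ when $\log d=o(\log\kappa)$. A norm is uniformly convex with modulus $\nu:(0,2]\to(0,1)$ if $\|u\|,\|v\|\le1$ and $\|u-v\|\ge\epsilon$ imply $\|u+v\|/2\le1-\nu(\epsilon)$.

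\begin{thm}\label{thm:chi}
The following bounds hold.
\begin{enumerate}
\item[(i)] On the $(p,q)$ decision set with $\eta\le0$, we have $\chi\le7(6b+2)^2\kappa^{\alpha(p,q)}$.
\item[(ii)] On the $(p,q)$ decision set with $\eta>0$ and $d\ge3$, we have $\chi\le d^2e^{4\zeta}$.
\item[(iii)] Let $\Theta$ be the ball of radius $b$ of a uniformly convex norm, and let $\X$ be the dual unit ball. Then $\chi\le c\,\kappa^{1-1/c}$, where $c$ depends only on the modulus.
\end{enumerate}
\end{thm}

\begin{proof}[Sketch of proof]
For (i), we arrange the sequence around a circle and take an exponential moving average $\bar x$ of the arms. Each coordinate of $\bar x$ is a conditional expectation of the corresponding coordinate of $x$. Hence $\bar x^\top\theta-\lambda x^\top\theta$ is at least $-bF(\lambda)$ on average. A parameter that promises a high reward on its own arm must then predict successes on earlier arms at a rate of about $\kappa^{-\alpha}$ or more. Appendix~\ref{app:chi} proves the theorem and Proposition~\ref{prop:alpha}.
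\end{proof}

Part (iii) applies, with constants independent of the dimension, to Schatten norms and mixed norms whose exponents lie in $(1,\infty)$.

\paragraph{\bf Comparison to prior work.}
For $q=p'$, the value $F(1)$ is Franchetti's constant~\cite{franchetti,shargorodsky}. Sharp norms of an averaging operator minus the identity are a classical subject~\cite{brown,strzelecki}, and our conditional expectation identity rests on the integration by parts behind Hardy's inequality. Part (ii) uses the standard entropy estimate for $\ell^q$ balls~\cite{schutt}. Part (iii) uses James's argument that a uniformly convex ball contains no deep separated tree~\cite{james}.

\section{Algorithm and regret bounds}\label{sec:algo}

\subsection{TwoTest-UCB}
For $\delta\in(0,1]$, set
\[
D=d\log(1+4ST),\qquad \iota=D+\log(2/\delta),\qquad \beta=3\iota+2bC,\qquad \rho=\frac{\sqrt\iota}{\iota+C}.
\]
The algorithm keeps the parameters that pass two tests. The first uses the log-likelihood of all the reports. The second uses a weighted score, with weights $w_s\in[0,1]$ and optimistic log-odds $z_s$ defined below:
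\begin{gather*}
\LL_t(\theta)=\sum_{s<t}\Big(y_s\,x_s^\top\theta-\log\big(1+e^{x_s^\top\theta}\big)\Big),\\
g_t(\theta)=\sum_{s<t}w_s\big(y_s-\mu(x_s^\top\theta)\big)x_s,\qquad W_t=S^{-2}I+\sum_{s<t}w_s\dot\mu(z_s)x_sx_s^\top .
\end{gather*}

\medskip\noindent\textbf{Algorithm (TwoTest-UCB).} Start from $\Cs_0=\Theta$. In each round $t\le T$:
\begin{enumerate}
\item Let $\Cs_t=\big\{\theta\in\Cs_{t-1}:\ \LL_t(\theta)\ge\max_\Theta\LL_t-\beta,\ \ \|g_t(\theta)\|_{W_t^{-1}}\le13\sqrt\iota\big\}$.
\item Choose $(x_t,\theta_t)$ maximizing $x^\top\theta$ over $\X_t\times\Cs_t$, and put $z_t=x_t^\top\theta_t$.
\item Call the round \emph{narrow} if $x_t^\top\theta\ge z_t-1$ for all $\theta\in\Cs_t$, and \emph{wide} otherwise.
\item Put $w_t=\min\{1,\rho/\|x_t\|_{W_t^{-1}}\}$ in a narrow round, and $w_t=0$ in a wide one.
\item Play $x_t$ and observe $y_t$.
\end{enumerate}
If $\Cs_t$ is empty, play any arm and put $w_t=0$.
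\medskip

The algorithm does not need to know $\chi$. Its components have precedents. Likelihood confidence sets are used in~\cite{liu,lee}. A separate treatment of poorly localized rounds appears in~\cite{faury22,bakhtiari}. The weights are those of He et al.~\cite{he}, which Kim et al.~\cite{kim} adapted to the Hessian. The improvement comes from the analysis of the wide rounds.

\begin{thm}[Regret of TwoTest-UCB]\label{thm:regret}
There is an absolute constant $c$ such that, on every decision set, with probability at least $1-\delta$,
\[
R_T\le c\sqrt{D\iota V_T}+c\,\bar\kappa\,D\big(\iota+(1+b)C\big),\qquad\text{where}\quad \bar\kappa=\min\{\kappa,\,(1+b)^2\chi\}.
\]
In particular, $R_T=\tO\big(d\sqrt{V_T}+\chi\,d(d+C)\big)$.
\end{thm}

Since $\bar\kappa\le\kappa$ and $V_T\le T/4$, the case $C=0$ contains the rate $d\sqrt T\log T+\kappa d^2\log^2T$ of~\cite[Theorem 3]{faury20}.

\begin{proof}[Sketch of proof]
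Narrow rounds behave like a linear bandit with known variances. Consider next the wide rounds in which the true mean is at most $1/(4\chi)$ times the optimistic mean. By the definition of $\chi$, if their total optimistic mean were much larger than $\chi\beta$, some $\theta_t$ would fail the likelihood test. In the other wide rounds, the regret is at most $8\chi$ times the variance of the reward. An elliptical potential argument bounds the sum of these variances. See Appendix~\ref{app:regret}.
\end{proof}

\subsection{Lower bounds}
Our first lower bound applies to any decision set. We add \emph{reference arms}, whose means are known, through one extra coordinate:
\[
\X^+=(\X\times\{0\})\cup(\{0\}\times[-1,0]),\qquad \Theta^+=\Theta\times\{b+2\}.
\]
This raises $\chi$ by at most $1$, because the reference arms of a sequence contribute at most $B$ to $A$.

\begin{thm}\label{thm:every}
Let $(\X,\Theta)$ be any decision set with $\chi\ge28$. If $C\ge3\kappa^3$ and $T\ge\kappa^8C$, then $\RR_T\ge\chi C/448$ on $(\X^+,\Theta^+)$.
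\end{thm}

For $C\ge d+\kappa^8$ and $T=\lceil\kappa^8C\rceil$, Theorem~\ref{thm:regret} gives $\tO(d\chi C)$. So $\chi$ determines the cost of corruption in every geometry, up to a factor $d$ and logarithms. On the $(p,q)$ decision sets we can say more.

\begin{thm}\label{thm:lower}
Consider the $(p,q)$ decision set.
\begin{enumerate}
\item[(i)] Let $\eta\le0$ and $\epsilon>0$. There is $c=c(p,q,\epsilon)$ such that for $b\ge c$, $d\ge cb^3$, $T\ge8$ and $C\ge0$,
\[
\RR_T\ge c^{-1}\min\big\{T,\ d\sqrt T+\kappa^{\alpha(p,q)-\epsilon}\,d(d+C)\big\}.
\]
For $p=q=2$, the factor $\kappa^{\alpha-\epsilon}$ can be replaced by $\sqrt\kappa/b^6$, with $c$ absolute.
\item[(ii)] Let $\eta>0$, $b\ge4$ and $b^2\le d\le e^{b/4}$. Then $\RR_T\ge\frac1{64}\min\{T,e^{\zeta/16}\}$, already for $C=0$.
\end{enumerate}
Both bounds hold with a finite arm set that is the same in every round.
\end{thm}

The proofs are in Appendix~\ref{app:lower}.

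\section{Discussion}\label{sec:disc}
Take $\delta=1/T$ in Theorem~\ref{thm:regret} and combine it with Theorems~\ref{thm:chi} and~\ref{thm:lower}. For $1/p+1/q\le1$, under the conditions of Theorem~\ref{thm:lower}(i), the minimax regret is
\[
\min\big\{T,\ d\sqrt T+\kappa^{\alpha(p,q)}d(d+C)\big\}
\]
up to logarithms and a factor $\kappa^\epsilon$. The linear dependency on $\kappa$ in~\cite{faury20} is therefore optimal for exactly two pairs, $(\infty,1)$ and $(1,\infty)$. On conjugate pairs the exponent is smallest in the Euclidean case, and only there. When $1/p+1/q>1$, the factor multiplying $d^2$ is at most $e^{O(\zeta)}$ in the range of Theorem~\ref{thm:lower}(ii), and the order of $\zeta$ cannot be improved. For example, Euclidean arms with an $\ell^1$ parameter ball give $\zeta\asymp(\log\kappa)^{2/3}(\log d)^{1/3}$.

\paragraph{\bf The cost of corruption.}
Kim et al.~\cite{kim} work with Euclidean balls and place the corruption term between $dC$ and $\kappa dC$. For the logistic link and $d\gtrsim\log^3\kappa$, it is $\sqrt\kappa\,dC$ up to logarithms.

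\paragraph{\bf Open questions.}
Our guarantee is statistical: the sets $\Cs_t$ need not be convex, and we do not claim an efficient implementation. We do not know whether the factor $\kappa^\epsilon$ can be removed for every $(p,q)$. For a general decision set, we have shown that $\chi$ is necessary only in the presence of corruption and reference arms.

\appendix

\section*{Organization of the appendix}
\begin{itemize}
\item Appendix~\ref{app:chi} bounds the search constant and evaluates the exponent.
\item Appendix~\ref{app:regret} analyzes TwoTest-UCB.
\item Appendix~\ref{app:lower} proves the lower bounds.
\item Appendix~\ref{app:useful} collects two auxiliary inequalities.
\end{itemize}

\section{Proofs of Theorem~\ref{thm:chi} and Proposition~\ref{prop:alpha}}\label{app:chi}

Fix a sequence $(x_t,\theta_t)_{t\le n}$, with $A$ and $B$ as in~\eqref{eq:chi}. Cut $[0,1)$ into consecutive intervals of lengths $\mu(x_t^\top\theta_t)/A$. Let $x(\cdot)$, $\theta(\cdot)$ and $z(\cdot)$ be the step functions equal to $x_t$, $\theta_t$ and $x_t^\top\theta_t$ on the $t$-th interval. Put $L=6b+2$.

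\begin{lemma}\label{lem:coupling}
Let $\lambda\in[0,1]$ and $a\in[0,b]$. Let $(\sigma,\tau)$ be a random pair in $[0,1)^2$ such that $\sigma$ has a conditional density at most $m$ given $\tau$, and
\[
\P(\sigma>\tau)\le1/L,\qquad \E\big[x(\sigma)^\top\theta(\tau)-\lambda z(\sigma)\big]\ge-a .
\]
Then $A/B\le2eLm\,e^{a}$.
\end{lemma}

\begin{proof}
Let $Z=x(\sigma)^\top\theta(\tau)-\lambda z(\sigma)\le2b$. Markov's inequality applied to $2b-Z$ gives
\[
\P(Z<-a-1)\le\frac{2b+a}{2b+a+1}\le1-\frac2L .
\]
So with probability at least $1/L$ we have both $Z\ge-a-1$ and $\sigma\le\tau$.

For all real $z$, we have $\frac12\min(1,e^z)\le\mu(z)\le\min(1,e^{z})\le e^{\lambda z}$. Treating the cases $z'\ge0$ and $z'<0$ separately, we get $\mu(z')/\mu(z)\ge\frac12\min(1,e^{z'-\lambda z})$. Therefore
\[
\frac{e^{-a-1}}{2L}\le\E\Big[\frac{\mu(x(\sigma)^\top\theta(\tau))}{\mu(z(\sigma))}\one\{\sigma\le\tau\}\Big]
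\le m\,\E\int_0^\tau\frac{\mu(x(s)^\top\theta(\tau))}{\mu(z(s))}\,ds\le\frac{mB}A .
\]
The last step uses the lengths of the intervals.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:chi}(i)}
Extend the step functions with period $1$. Let $\tau$ be uniform on $[0,1)$, let $\xi$ be an independent exponential variable of rate $L$, and let $\sigma=\tau-\xi\bmod1$. Then $\sigma$ is uniform, its conditional density is at most $L/(1-e^{-2})$, and $\P(\sigma>\tau)\le\P(\xi>\tau)\le1/L$. The function
\[
\bar x(\tau)=\E[x(\sigma)\mid\tau]=\int_0^\infty Le^{-Ls}x(\tau-s)\,ds
\]
is periodic, continuous and piecewise smooth, with $\bar x'=L(x-\bar x)$. For a coordinate $i$ and a continuous function $\psi$ with primitive $\Psi$,
\[
L\int_0^1\psi(\bar x_i)\,(x_i-\bar x_i)=\int_0^1(\Psi\circ\bar x_i)'=0 .
\]
Since $\psi$ is arbitrary, this says that
\begin{equation}\label{eq:condexp}
\E[x_i(\tau)\mid\bar x_i(\tau)]=\bar x_i(\tau).
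\end{equation}
Now draw $i$ uniformly in $[d]$, independently of $\tau$, and set
\[
X=d^{1/p}x_i(\tau),\qquad Y=d^{1/p}\bar x_i(\tau),\qquad \Phi=d^{1-1/p}\theta_i(\tau)/b .
\]
Then $\|X\|_p\le1$ and $\|\Phi\|_q\le1$. By~\eqref{eq:condexp}, $Y=\E[X\mid i,Y]$. Choose $\lambda$ with $F(\lambda)=\alpha$. As $\sigma$ and $\tau$ have the same law, H\"older's inequality gives
\[
\E\big[x(\sigma)^\top\theta(\tau)-\lambda z(\sigma)\big]=b\,\E[(Y-\lambda X)\Phi]\ge-\alpha b .
\]
Lemma~\ref{lem:coupling} yields $A/B\le7L^2e^{\alpha b}\le7L^2\kappa^\alpha$. \qed

\subsection{Proof of Theorem~\ref{thm:chi}(ii)}
Fix an integer $k\ge1$. Round each coordinate of $\theta/b\in\mathcal B_q$ toward zero, to a multiple $m_ik^{-1/q}$ with $m_i\in\mathbb Z$. Then $\sum_i|m_i|\le\sum_i|m_i|^q\le k$, so there are at most $(2d+1)^k\le d^{2k}$ outcomes. The rounding error has $\ell^\infty$ norm at most $k^{-1/q}$ and $\ell^q$ norm at most $1$. Since $q<p'$, its $\ell^{p'}$ norm is at most $k^{-(1/q-1/p')}=k^{-\eta}$.

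Two parameters with the same outcome thus give log-odds within $h=2bk^{-\eta}$ of each other, on every arm. Group the indices by outcome. If $t$ is the last index of a group, the group contributes at most $e^h\sum_{s\le t}\mu(x_s^\top\theta_t)\le e^hB$ to $A$. Hence $\log\chi\le2k\log d+2bk^{-\eta}$. The choice $k=\lceil(b/\log d)^{1/(1+\eta)}\rceil$ gives $\log\chi\le2\log d+4\zeta$. \qed

\subsection{Proof of Theorem~\ref{thm:chi}(iii)}
Let $\lambda=\nu(1/4)/12$. We first show that every random vector $\phi$ in the unit ball satisfies
\begin{equation}\label{eq:uc}
\E\|\E\phi-\lambda\phi\|\le1-\lambda/2 .
\end{equation}
If $\E\|\phi-\E\phi\|\le1/2$, this follows by writing $\E\phi-\lambda\phi=(1-\lambda)\E\phi-\lambda(\phi-\E\phi)$. Otherwise an independent copy $\phi'$ satisfies $\E\|\phi-\phi'\|>1/2$, so $\P(\|\phi-\phi'\|\ge1/4)\ge1/8$. Then $\|\E\phi\|\le\E\|\phi+\phi'\|/2\le1-3\lambda/2$, which also gives~\eqref{eq:uc}.

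Put $\epsilon=\lambda/4$. For a dyadic interval $I$, let $I_-$ and $I_+$ be its left and right halves, and let $\phi_I$ be the average of $\theta(\cdot)/b$ on $I$. Let $m_j\le1$ be the largest $\|\phi_I\|$ among intervals of length $2^{-j}$.

Suppose that $\|\phi_{I_-}-\phi_{I_+}\|>\epsilon$ whenever $|I|>2^{-N}$. Uniform convexity, applied to $\phi_{I_\pm}/m_{j+1}$, gives $m_j\le(1-\nu(\epsilon))m_{j+1}$ for $j<N$. Thus $\epsilon/2\le m_1\le(1-\nu(\epsilon))^{N-1}$, which is false for some $N$ depending only on $\nu$.

So there is an $I$ with $|I|>2^{-N}$ and $\|\phi_{I_-}-\phi_{I_+}\|\le\epsilon$. Take $\sigma$ and $\tau$ independent and uniform on $I_-$ and $I_+$ respectively. By~\eqref{eq:uc},
\[
\E\big[x(\sigma)^\top\theta(\tau)-\lambda z(\sigma)\big]=b\,\E\big[x(\sigma)^\top(\phi_{I_+}-\lambda\theta(\sigma)/b)\big]\ge-b(\epsilon+1-\lambda/2).
\]
Lemma~\ref{lem:coupling} gives $A/B\le2eL2^Ne^{(1-\lambda/4)b}$. This is at most $\kappa^{1-\lambda/8}$ times a constant depending on $\nu$. \qed

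\subsection{Proof of Proposition~\ref{prop:alpha}}
Write $Y=\E[X|\G]$. Taking $\G$ trivial and $X$ either constant or a random sign gives $F(\lambda)\ge\max(|1-\lambda|,\lambda)$ for all $\lambda\ge0$. Hence $1/2\le\alpha\le F(0)=1$. With $\G$ trivial, H\"older's inequality also gives
\begin{equation}\label{eq:witness}
\alpha\ge\frac{-\E X\,\E\Phi}{\|X\|_p\|\Phi\|_q}\qquad\text{whenever }\E[X\Phi]=0 .
\end{equation}

(a) We have $\|Y-X/2\|_{q'}\le\|Y-X/2\|_2=\|X\|_2/2\le1/2$.

(b) Let $(X,\Phi)$ equal $(-1,-\frac1{2s})$ with probability $s$, and $(1,-\frac1{2(1-s)})$ otherwise. Then~\eqref{eq:witness} gives $\alpha(\infty,1)\ge1-2s$ for every $s\in(0,1)$. Exchanging $X$ and $\Phi$ does the same for $\alpha(1,\infty)$.

For any other pair, choose $p_0\in(1,\infty)$ with $q'\le p_0\le p$. It suffices to bound $\|Y-\lambda X\|$ for $\|X\|\le1$ in the space $L^{p_0}$, which is uniformly convex with some modulus $\nu$. Let $\lambda=\nu(1/2)/2$. If $\|X-Y\|\le1/2$, then $\|Y-\lambda X\|\le1-\lambda/2$. Otherwise $\|Y\|\le\|X+Y\|/2\le1-2\lambda$, because $Y$ is the conditional expectation of $(X+Y)/2$. In that case $\|Y-\lambda X\|\le1-\lambda$.

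(c) Apply~\eqref{eq:witness} to $X=\one_E$ and $\Phi=-\one_{E^c}$, with $\P(E)=1/q$.

(d) Let $(X,\Phi)$ equal $(3,-2)$ with probability $18/19$, and $(-4,-27)$ otherwise. Then $\E[X\Phi]=0$, $-\E X\,\E\Phi=3150/361$, $\|X\|_4<3.082$ and $\|\Phi\|_{4/3}<4.142$. So~\eqref{eq:witness} gives $\alpha>0.683$. For the upper bound, let $\lambda=97/288$ and use the identity
\[
17w^4-(y-w)^4=16\Big(w^2+\frac{wy}8-\frac{25y^2}{128}\Big)^2+\frac{153}{32}\,y^3(w-\lambda y).
\]
With $w=\lambda X$ and $y=Y$, the last term has mean zero. Hence $F(\lambda)\le17^{1/4}\lambda<0.684$. \qed

\section{Regret proof}\label{app:regret}

Note that $D\ge1$, $\iota\ge2$, $\beta\ge6$, $\rho\sqrt\iota\le1$ and $\rho C\le\sqrt\iota$. We write
\[
H(u,z)=\big(\sqrt{\mu(u)}-\sqrt{\mu(z)}\big)^2+\big(\sqrt{1-\mu(u)}-\sqrt{1-\mu(z)}\big)^2
\]
for the squared Hellinger distance.

\subsection{Confidence sets}

\begin{lemma}\label{lem:conf}
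With probability at least $1-\delta$, for all $t\le T$, we have $\theta_*\in\Cs_t$, and every $\theta\in\Cs_t$ satisfies
\[
\sum_{s<t}H(u_s,x_s^\top\theta)\le2\beta,\qquad \|\theta-\theta_*\|_{W_t}\le73\sqrt\iota .
\]
\end{lemma}

\begin{proof}
\emph{The likelihood test.} This step is the standard argument of~\cite{zhang06}. Let $\LL_t^0$ be the log-likelihood computed from the true rewards $r_s$, and let
\[
K_t(\theta)=\LL^0_t(\theta)-\LL^0_t(\theta_*)+\sum_{s<t}H(u_s,x_s^\top\theta).
\]
The square root of a one-step likelihood ratio has conditional mean $1-H/2\le e^{-H/2}$. So $e^{K_t(\theta)/2}$ is a supermartingale. Take a $(1/T)$-net of $\Theta$ with at most $(1+2ST)^d\le e^D$ points. By Ville's inequality and a union bound, with probability at least $1-\delta/2$, we have $K_t\le2\iota$ on the net for all $t$.

Each log-likelihood term is $1$-Lipschitz in $\theta$, and each Hellinger term is $\frac12$-Lipschitz by Lemma~\ref{lem:hell}. Hence $K_t\le3\iota$ on $\Theta$. The corruptions change the log-likelihood ratio by $\sum_s(y_s-r_s)x_s^\top(\theta-\theta_*)\le2bC$. Therefore
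\[
\LL_t(\theta)-\LL_t(\theta_*)+\sum_{s<t}H(u_s,x_s^\top\theta)\le\beta\qquad\text{for all }\theta\in\Theta .
\]
It follows that $\theta_*$ passes the likelihood test, and that any $\theta$ which passes it satisfies the first inequality of the lemma.

\emph{The score test.} Let $\varepsilon_s=r_s-\mu(u_s)$. For $\xi\in\mathbb R^d$, let $a_s=w_s\xi^\top x_s\one\{|w_s\xi^\top x_s|\le1\}$, which is determined before $r_s$ is drawn. Since $e^x\le1+x+x^2$ on $[-1,1]$, the process $\exp\sum_{s<t}(a_s\varepsilon_s-a_s^2\dot\mu(u_s))$ is a supermartingale, as in~\cite{faury20}. Take a $\frac13\sqrt{\iota/T}$-net of the Euclidean ball of radius $\frac23S\sqrt\iota$, with at most $(1+4S\sqrt T)^d\le e^D$ points. With probability at least $1-\delta/2$,
\begin{equation}\label{eq:bern}
\sum_{s<t}a_s\varepsilon_s\le\sum_{s<t}a_s^2\dot\mu(u_s)+\iota\qquad\text{for all $t$ and all $\xi$ in the net.}
\end{equation}

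We now argue by induction. Assume $\theta_*\in\Cs_{t-1}$. For every narrow $s<t$ we then have $u_s\in[z_s-1,z_s]$, so $\dot\mu(u_s)\le e\dot\mu(z_s)$. Let $M=\sum_{s<t}w_s\varepsilon_sx_s$, which we may assume is non-zero, and put
\[
\xi_0=\tfrac23\sqrt\iota\;W_t^{-1}M/\|M\|_{W_t^{-1}} .
\]
Since $S^{-2}I\preceq W_t\preceq TI$, the net contains a point $\xi$ with $\|\xi-\xi_0\|_{W_t}\le\sqrt\iota/3$. In particular $\|\xi\|_{W_t}\le\sqrt\iota$. The weights ensure that $w_s\|x_s\|_{W_t^{-1}}\le\rho$. So $|w_s\xi^\top x_s|\le1$, and no $a_s$ is truncated. By~\eqref{eq:bern} and $w_s^2\le w_s$,
\[
\tfrac13\sqrt\iota\,\|M\|_{W_t^{-1}}\le\xi^\top M\le e\|\xi\|_{W_t}^2+\iota\le4\iota .
\]
Thus $\|g_t(\theta_*)\|_{W_t^{-1}}\le12\sqrt\iota+\rho C\le13\sqrt\iota$, and $\theta_*\in\Cs_t$.

\emph{The radius.} Let $\theta\in\Cs_t$ and $\Delta=\theta-\theta_*$. For narrow $s<t$, both $x_s^\top\theta$ and $u_s$ lie in $[z_s-1,z_s]$, since the sets are nested. On this interval $\dot\mu\ge\dot\mu(z_s)/e$. The mean value theorem gives
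\[
\|\Delta\|_{W_t}^2\le4+e\,\Delta^\top\big(g_t(\theta_*)-g_t(\theta)\big)\le4+26e\sqrt\iota\,\|\Delta\|_{W_t}.
\]
Hence $\|\Delta\|_{W_t}\le26e\sqrt\iota+2\le73\sqrt\iota$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:regret}}
We work on the event of Lemma~\ref{lem:conf}. Optimism gives $u_t\le u_t^*\le z_t$. We split the rounds into three classes.

\emph{Narrow rounds.} Write $n_t=\|x_t\|_{W_t^{-1}}$ and $m_t=\min\{1,w_t\dot\mu(z_t)n_t^2\}$. Lemma~\ref{lem:epl} gives $\sum_tm_t\le4D$. In a narrow round, $\dot\mu(z_t)\le e\dot\mu(u_t^*)$ and
\[
\reg_t\le e\dot\mu(z_t)(z_t-u_t)\le200\sqrt\iota\,\dot\mu(z_t)n_t .
\]
There are three cases. If $m_t=1$, then $\reg_t\le m_t$. If $m_t<1$ and $w_t=1$, then $\dot\mu(z_t)n_t=\sqrt{\dot\mu(z_t)m_t}$. If $m_t<1$ and $w_t<1$, then $\dot\mu(z_t)n_t=m_t/\rho$. In each case,
\[
\reg_t\le200\sqrt{e\iota\,\dot\mu(u_t^*)m_t}+200(\iota+C)m_t .
\]
By the Cauchy--Schwarz inequality, the narrow rounds cost at most $660\sqrt{D\iota V_T}+800D(\iota+C)$.

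\emph{Wide rounds with a small mean.} Let $\mathcal D$ be the set of wide rounds with $\mu(u_t)\le\mu(z_t)/(4\chi)$. Let $A$ and $B$ be the quantities in~\eqref{eq:chi} for the sequence $(x_t,\theta_t)_{t\in\mathcal D}$. The definition of $H$ implies $\mu(z)\le2\mu(u)+2H(u,z)$. For $t\in\mathcal D$ we have $\theta_t\in\Cs_t$, and so
\[
\sum_{s\in\mathcal D,\,s\le t}\mu(x_s^\top\theta_t)\le1+2\sum_{s\in\mathcal D}\mu(u_s)+2\sum_{s<t}H(u_s,x_s^\top\theta_t)\le1+\frac A{2\chi}+4\beta .
\]
Thus $A\le\chi B\le A/2+\chi(1+4\beta)$. These rounds cost at most $A\le10\chi\beta$.

\emph{The other wide rounds.} If $u_t\le0$, then $\reg_t\le\mu(z_t)\le4\chi\mu(u_t)\le8\chi\dot\mu(u_t)$. If $u_t>0$, then $\reg_t\le1-\mu(u_t)\le2\dot\mu(u_t)$. Let
\[
h_t=\max\{1/\kappa,\ \dot\mu(u_t)/(1+b)^2\}.
\]
In both cases $\reg_t\le\min\{1,8\chi\dot\mu(u_t)\}\le8\bar\kappa h_t$.

Let $U_t=S^{-2}I+\sum_{s<t}h_sx_sx_s^\top$. By Lemmas~\ref{lem:conf} and~\ref{lem:hell}, every $\theta\in\Cs_t$ satisfies $\|\theta-\theta_*\|_{U_t}^2\le4+10\beta\le11\beta$. In a wide round, two elements of $\Cs_t$ give log-odds on $x_t$ that differ by more than $1$. Hence $1\le44\beta\|x_t\|^2_{U_t^{-1}}$. By Lemma~\ref{lem:epl},
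\[
\sum_{t\text{ wide}}h_t\le44\beta\sum_t\min\big\{1,h_t\|x_t\|_{U_t^{-1}}^2\big\}\le176\beta D .
\]

Adding the three contributions and using $1\le\chi\le\bar\kappa$, we obtain
\[
R_T\le660\sqrt{D\iota V_T}+800D(\iota+C)+1418\,\bar\kappa D(3\iota+2bC),
\]
which proves the theorem. \qed

\section{Proofs of the lower bounds}\label{app:lower}

Since $\reg_t\ge0$, a lower bound for one horizon holds for all longer horizons. As in~\cite{bogunovic}, our adversaries spend their budget on making the feedback independent of the parameter.

\subsection{Proof of Theorem~\ref{thm:every}}
\emph{A short sequence.} Take a sequence of length $n_0$ whose quantities in~\eqref{eq:chi} satisfy $A_0/B_0\ge6\chi/7$. Both $A_0/n_0$ and $B_0/n_0$ are at least $1/\kappa$. Draw $n=\lceil\kappa^3\rceil$ of its indices independently and uniformly, and sort them. Let $A$ and $B$ refer to the resulting sequence.

By Hoeffding's inequality, $A\ge nA_0/(2n_0)$ except with probability $e^{-\kappa/2}$. Given that one draw equals $t$, each other draw $s$ contributes at most $\mu(x_s^\top\theta_t)\one\{s\le t\}$ to the corresponding sum in $B$, and this has mean at most $B_0/n_0$. So, except with probability $ne^{-2\kappa}$,
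\[
B\le1+nB_0/n_0+n/\kappa\le3nB_0/n_0 .
\]
As $\kappa\ge4$, the two failure probabilities sum to less than $1$. We may therefore fix a sequence $(x_i,\theta_i)_{i\le n}$ with $A/B\ge\chi/7\ge4$.

\emph{The environments.} Let $p_i=\mu(x_i^\top\theta_i)$, $m=\lfloor C/(2B)\rfloor$ and $M=\lceil n\kappa mA\rceil$. Since $1\le B\le n\le C/2$, we have
\[
C\chi/28\le mA\le C\kappa/2,\qquad n(M+m)\le\kappa^8C\le T .
\]
In phase $i$, the agent is offered $x_i$ and a reference arm of mean $p_i/2$. Such an arm exists because $p_i/2\in[\mu(-b-2),1/2]$. The phase ends at the $m$-th pull of $x_i$ or at the $M$-th pull of the reference arm, whichever comes first. We call the second outcome a \emph{stall}.

Environment $j$ has parameter $(\theta_j,b+2)$ and runs phases $1,\dots,j$. After a stall, or after phase $j$, it offers a single arm. Its adversary reports $0$ for every pull of an arm $x_i$, as long as the budget allows.

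Consider an ideal run with phases $1,\dots,n$, stopped at the first stall, in which every pull of an arm $x_i$ returns $0$. Its law does not involve the parameter. In environment $j$, draw in advance the $m$ true rewards of $x_i$ for each phase $i\le j$. Their sum has mean at most $mB\le C/2$. So it is at most $C$ with probability at least $1/2$, independently of the ideal run. On this event, the real and ideal runs agree through phase $j$.

Suppose the ideal run stalls with probability at least $1/2$. Then it stalls in some phase $j$ with probability at least $1/(2n)$. The expected regret in environment $j$ is at least $\frac1{4n}Mp_j/2\ge mA/8$.

Otherwise the ideal run completes all phases with probability at least $1/2$. The expected regret in environment $n$ is then at least
\[
\frac m4\sum_{i\le n}\Big(\frac{p_i}2-\mu(x_i^\top\theta_n)\Big)\ge\frac m4\Big(\frac A2-B\Big)\ge\frac{mA}{16}.
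\]
In both cases it is at least $C\chi/448$. \qed

\subsection{Word instances}
A \emph{word instance} with parameters $(k,J,a,\Lambda)$, where $0<a\le\Lambda$, consists of arms $x_\bw$ and parameters $\theta_\bv$, indexed by $\bw,\bv\in[J]^k$, such that
\[
x_\bw^\top\theta_\bv=-a+\frac\Lambda k\,\#\{i:\bw_i=\bv_i\}.
\]
Under $\theta_\bv$ the best arm is $x_\bv$, with mean $\mu_*=\mu(\Lambda-a)\ge1/2$. The idea of hiding a good arm behind a common negative offset comes from~\cite{dong}. Here we need the largest offset that the geometry allows.

\begin{lemma}\label{lem:embed}
Let $\eta\le0$ and $0<\epsilon<1/4$. There is $c_0=c_0(p,q,\epsilon)$ such that, whenever $c_0kJ\le d$, the $(p,q)$ decision set contains a word instance with $a\ge(\alpha-\epsilon)b$ and $\Lambda\le2b$. For $p=q=2$ one can take $c_0=2$ and $a=\Lambda=b/2$.
\end{lemma}

\begin{proof}
For $p=q=2$, take distinct basis vectors $e_0$ and $e_{i,j}$, and set
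\[
x_\bw=\frac1{\sqrt2}\Big(e_0+k^{-1/2}\sum_ie_{i,\bw_i}\Big),\qquad \theta_\bv=\frac b{\sqrt2}\Big(-e_0+k^{-1/2}\sum_ie_{i,\bv_i}\Big).
\]
The general case takes three steps.

\emph{Duality.} To a triple $(X,\Phi,\G)$ with $\|X\|_p\le1$ and $\|\Phi\|_q\le1$, associate
\[
s_1=\E[X\Phi],\qquad s_0=-\E\big[\E[X|\G]\,\Phi\big].
\]
The set $\mathcal K\subseteq[-1,1]^2$ of such pairs is convex: mix two triples using a coin, and add the coin to $\G$. For every $\lambda\ge0$ we have $\sup_{\mathcal K}(\lambda s_1+s_0)=F(\lambda)\ge\alpha$, using $F(\lambda)\ge\lambda$ when $\lambda>1$. Also $\sup_{\mathcal K}s_1=1$.

If $\mathcal K$ missed the open quadrant $\{s_1>0,\ s_0>\alpha-\epsilon/2\}$, there would be $\lambda_0,\lambda_1\ge0$, not both zero, with $\lambda_1s_1+\lambda_0s_0\le\lambda_0(\alpha-\epsilon/2)$ on $\mathcal K$. This contradicts $\sup s_1=1$ if $\lambda_0=0$, and $F(\lambda_1/\lambda_0)\ge\alpha$ otherwise. So some triple has $s_1>0$ and $s_0>\alpha-\epsilon/2$.

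\emph{Discretization.} These strict inequalities survive the following approximations. First replace $X$ and $\Phi$ by simple functions of no larger absolute value, using dominated convergence. Next replace $\G$ by a finite subfield on whose atoms $\E[X|\G]$ is nearly constant. Finally shrink $X$ and $\Phi$ slightly, and move the probabilities of the atoms, and the conditional probabilities of the values, to nearby dyadic rationals.

We obtain an integer $m$, a finite field $\mathbb F$ whose size $Q$ is a power of two, and functions $X,\Phi:[m]\times\mathbb F\to\mathbb R$. Under the uniform law, with $\G$ generated by the first argument, they satisfy the norm constraints and both strict inequalities.

\emph{Embedding.} Let $j$ be the least non-negative integer with $Q^j\ge J$. Identify the letters with distinct vectors $y\in\mathbb F^j$. For $\omega=(\omega_0,\omega')$ uniform in $\mathbb F\times\mathbb F^j$, the variables $\xi_y=\omega_0+y\cdot\omega'$ are uniform and pairwise independent. On the coordinates $(i,g,\omega)\in[k]\times[m]\times\mathbb F^{j+1}$, define
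\[
x_\bw(i,g,\omega)=d^{-1/p}X(g,\xi_{\bw_i}),\qquad \theta_\bv(i,g,\omega)=b\,d^{1/p-1}\Phi(g,\xi_{\bv_i}).
\]
There are $d_0\le mQ^2kJ$ such coordinates. Repeat each of them $\lfloor d/d_0\rfloor$ times and pad with zeros. Then $x_\bw\in\X$ and $\theta_\bv\in\Theta$. With $c_0=2mQ^2/\epsilon$, the fraction $f$ of coordinates in use is at least $1-\epsilon/2$.

Position $i$ contributes $bfs_1/k$ to $x_\bw^\top\theta_\bv$ if $\bw_i=\bv_i$. By pairwise independence, it contributes $-bfs_0/k$ otherwise. This is a word instance with $a=bfs_0$ and $\Lambda=bf(s_0+s_1)$.
\end{proof}

In the next two lemmas, $a\ge5$ and $\ell\ge\Lambda$ is an integer.

\begin{lemma}\label{lem:d2}
Let $J=\ell$, $k\ge4\ell^2$ and $n_1=\lfloor k^2/(16\ell^4)\rfloor$. If $8\le T\le n_1e^{a-1}/4$, then $\RR_T\ge T/8$ on the word instance, without corruption.
\end{lemma}

\begin{proof}
Draw $\bv$ uniformly. Let $n=\lceil4Te^{1-a}\rceil$, so that $n\le n_1$ and $n\le T/4$. Let $\tau$ be the time of the $n$-th success, or $T$ if there is none. Let $N\le n$ be the number of successes up to $\tau$. Let $N_{i,j}$ count those obtained with a word whose $i$-th letter is $j$.

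Suppose $\bv$ and $\bv'$ differ in one position. Their log-odds differ by at most $\ell/k\le1$ on every arm. The divergence between Bernoulli laws with log-odds $u$ and $u'$ equals $\frac12\dot\mu(\bar u)(u-u')^2$ for some intermediate $\bar u$. Here it is at most $\frac e2\mu(u)\ell^2/k^2$. Moreover $\E_\bv\sum_{t\le\tau}\mu(u_t)=\E_\bv N\le n$. By the chain rule and Pinsker's inequality, the two laws of the history up to $\tau$ are at total variation distance at most $\sqrt n\,\ell/k\le1/(4\ell)$.

Now obtain $\bv'$ by redrawing the $i$-th letter of $\bv$. Then $\bv'$ is uniform and independent of $\bv_i$. If the rewards are generated by $\bv'$, the mean of $N_{i,\bv_i}$ is therefore $\E N/\ell$. If they are generated by $\bv$, it follows that $\E N_{i,\bv_i}\le\E N/\ell+n/(4\ell)$. With $a'=a-\Lambda/\ell\ge a-1$, we get
\[
\E\sum_{t\le\tau}\mu(u_t)(u_t+a')=\E\sum_{t\le\tau}r_t(u_t+a')=\frac\Lambda k\sum_{i\le k}\E\Big[N_{i,\bv_i}-\frac N\ell\Big]\le\frac n4 .
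\]
Since $e^s(1-s)\le1$ for all $s$, we have $\mu(u)(u+a')\ge\mu(u)-e^{-a'}$. Hence $\E N\le n/4+Te^{1-a}\le n/2$, and $\P(\tau<T)\le\P(N=n)\le1/2$. The expected total reward is thus at most $n/2+T\mu_*/2$. The expected regret is at least $T/4-n/2\ge T/8$.
\end{proof}

\begin{lemma}\label{lem:dC}
Let $k=\ell$ and $J=M\ell$ for an integer $M\ge1$. If $T\le CMe^a/24$, then $\RR_T\ge T/4$ on the word instance with budget $C$.
\end{lemma}

\begin{proof}
Split the alphabet into $M$ groups of $\ell$ letters. Keep only the arms and parameters whose letters all lie in one group, and draw $\bv$ uniformly among them. Fix an arm, and let $u$ be its log-odds. If its group differs from that of $\bv$, then $u=-a$. The groups coincide with probability $1/M$, and in that case $e^u$ has conditional mean at most $e^{-a}(1+(e-1)/\ell)^\ell\le6e^{-a}$. So
\begin{equation}\label{eq:excess}
\E[\mu(u)-\mu(-a)]\le6e^{-a}/M .
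\end{equation}

In an ideal run, the adversary turns each success into a failure with probability $1-\mu(-a)/\mu(u_t)$, regardless of the budget. The reports are then independent Bernoulli variables of mean $\mu(-a)$, so the arms played are independent of $\bv$. By~\eqref{eq:excess}, the expected number of corruptions is at most $6Te^{-a}/M\le C/4$, and the expected regret is at least $T(\mu_*-7e^{-a})$.

The real adversary does the same while its budget allows. The two runs differ with probability at most $1/4$, and the regret always lies in $[0,T\mu_*]$. The real expected regret is therefore at least $T(\frac34\mu_*-7e^{-a})\ge T/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}(i)}
We may assume $\epsilon<1/4$. Use Lemma~\ref{lem:embed} with $\epsilon/2$, and let $\ell=\lceil2b\rceil$. For $c$ large enough, $a\ge5$ and $d\ge4c_0\ell^3$. Below, $\gtrsim$ hides constants depending only on $p,q,\epsilon$.

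Lemma~\ref{lem:d2} with $k=\lfloor d/(c_0\ell)\rfloor$ gives $\RR_T\gtrsim\min\{T,e^ad^2/b^6\}$. For $C\ge1$, Lemma~\ref{lem:dC} with $M=\lfloor d/(c_0\ell^2)\rfloor$ gives $\RR_T\gtrsim\min\{T,e^adC/b^2\}$. For $C<1$, the term $dC$ is dominated by $d^2$. In both applications $e^a/b^6\gtrsim\kappa^{\alpha-\epsilon}$, and $e^a\ge\sqrt\kappa/2$ when $p=q=2$.

The term $d\sqrt T$ comes from the usual hypercube argument~\cite[Chapter 24]{lattimore}. Let $\Delta=\min(1,d/\sqrt T)$. For $\bw,\bv\in\{\pm1\}^d$, take $x_\bw=d^{-1/p}\bw\in\X$ and $\theta_\bv=\Delta d^{1/p-1}\bv\in\Theta$. Flipping one sign of $\bv$ changes the law of the history by a divergence of at most $\frac T8(2\Delta/d)^2\le\frac12$, hence by at most $\frac12$ in total variation. Under the uniform prior, each sign is thus played wrongly with probability at least $1/4$ in each round. All log-odds lie in $[-1,1]$, so $\RR_T\ge\dot\mu(1)\Delta T/2\ge\min\{T,d\sqrt T\}/11$.

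The largest of these three bounds gives the claim. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(ii)}
Let $k=\lfloor(b/(4\log d))^{1/(1+\eta)}\rfloor$ and $J=\lceil2\sqrt d\rceil$. Then $d\ge16$, $1\le k\le\sqrt d/4$ and $1+kJ\le d$. The vectors
\[
x_\bw=\frac12\Big(e_0+k^{-1/p}\sum_ie_{i,\bw_i}\Big)\in\X,\qquad \theta_\bv=\frac b2\Big(-k^{-\eta}e_0+k^{-1/q}\sum_ie_{i,\bv_i}\Big)\in\Theta
\]
form a word instance with $a=\Lambda=bk^{-\eta}/4\ge k\log d$ and $\mu_*=1/2$. For uniform $\bv$, every fixed arm has expected reward at most
\[
\E e^{x_\bw^\top\theta_\bv}\le(e^{-a/k}+1/J)^k\le d^{-k/2}\le1/4 .
\]
Let $T\le d^{k/2}/4$, and consider the ideal run in which every report is $0$. Its arms are independent of $\bv$, so its expected regret is at least $T/4$. The real run agrees with it unless a success occurs, which has probability at most $Td^{-k/2}\le1/4$. The regret is always at most $T/2$, so the real expected regret is at least $T/8$.

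For general $T$ this gives $\RR_T\ge\frac18\min\{T,\lfloor d^{k/2}/4\rfloor\}$. Finally $k\log d\ge\zeta/8$, which yields the claim. \qed

\section{Useful lemmas}\label{app:useful}

\begin{lemma}\label{lem:hell}
The function $H(u,\cdot)$ is $\frac12$-Lipschitz. For $u,z\in[-b,b]$,
\[
H(u,z)\ge\frac15\max\Big\{\frac1\kappa,\frac{\dot\mu(u)}{(1+b)^2}\Big\}(z-u)^2 .
\]
\end{lemma}

\begin{proof}
Let $\varphi=\arcsin\sqrt\mu$, so that $\varphi'=\frac12\sqrt{\dot\mu}\le\frac14$. With $\gamma=|\varphi(z)-\varphi(u)|\le\pi/2$, we have $H=2-2\cos\gamma$. This gives the Lipschitz bound, and also $H\ge8\gamma^2/\pi^2\ge\frac45\gamma^2$. Let $h=|z-u|\le2b$. On $[-b,b]$ we have $\dot\mu\ge1/\kappa$, so $\gamma\ge h/(2\sqrt\kappa)$. Since $\log\dot\mu$ is $1$-Lipschitz, we also have
\[
\gamma\ge\frac{\sqrt{\dot\mu(u)}}2\int_0^he^{-s/2}ds\ge\sqrt{\dot\mu(u)}\,\frac h{2+h}\ge\frac{\sqrt{\dot\mu(u)}\,h}{2(1+b)} .\qedhere
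\]
\end{proof}

The last lemma is the elliptical potential bound of~\cite[Lemmas 10 and 11]{abbasi}, applied to the vectors $\sqrt{a_t}\,x_t$.

\begin{lemma}\label{lem:epl}
Let $x_t\in\mathcal B_2$, $a_t\in[0,1]$ and $M_t=S^{-2}I+\sum_{s<t}a_sx_sx_s^\top$. Then
\[
\sum_{t\le T}\min\big\{1,a_t\|x_t\|^2_{M_t^{-1}}\big\}\le2d\log(1+S^2T/d)\le4D .
\]
\end{lemma}

\end{document}
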